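# Multiple importance sampling with stratified samples: sharp bounds and the exponent of the power heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimality theory of multiple importance sampling (MIS) assumes independent samples, although in practice the samples are often stratified. The additive term in Veach's bounds then dominates the variance, and the bounds become void. We develop the missing theory for jittered sampling on randomly shifted grids, for $n$ techniques in $d$ dimensions whose sampling maps are smooth and invertible on a neighborhood of the support of the integrand. As the number of samples $N$ grows with fixed proportions, we determine the smallest variance that any deterministic weights can reach, signed and integrand-dependent ones included. We also find the exact worst-case loss of every Lipschitz weighting heuristic. Both results hold up to an additive term of order $N^{-1-2/d}$, which is negligible for every square-integrable integrand outside the Sobolev space $H^1$, and in particular for integrands with a jump.

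In this sense, the power heuristic with exponent $1+1/d$ loses at most a factor $2\kappa^4n^{1/(d+1)}$, where $\kappa$ bounds the distortion of the strata. No heuristic improves the order in $n$ or, for $d\ge2$, the order in $\kappa$. Every other exponent, including that of the balance heuristic, has a worse order in $n$. For undistorted strata on randomly rotated grids, $1+2/d$ is the smallest exponent for which the combination is never worse than one of its techniques alone. In the plane this is Veach's empirical exponent 2. With equal time per technique it then loses at most $n^2$ against all weights and all sample proportions of the same cost, which is best possible.

**Keywords:** Multiple importance sampling, Stratified sampling, Power heuristic, Sample allocation, Monte Carlo

## 1 Introduction

*Multiple importance sampling* (MIS) [1, 2] combines several sampling techniques through weighting functions. Its standard justification is that the *balance heuristic* is nearly optimal. By Theorem 9.2 of Veach's thesis, no non-negative weights reduce its variance by more than $(1/\min_iN_i-1/N)\mu^2$, where $\mu$ is the integral, $N_i$ are the counts of samples and $N$ is their sum. Theorem 9.5 makes a similar statement about equal counts, with an extra factor $n$. Sbert, Havran and Szirmay-Kalos [3] pointed out that these additive terms have the same order $1/N$ as the variances being compared. They concluded that better estimators should exist, and constructed several.

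In rendering, the light source and the reflectance function are usually sampled by warping stratified points. The variance then decreases faster than $1/N$. In the plane it has order $N^{-2}$ for a smooth integrand and $N^{-3/2}$ for one with an occlusion edge [4]. The additive term is now larger than the variance itself, so the classical theorems do not help in choosing weights or counts. Renderers also commonly use the *power heuristic* with exponent 2, a value that Veach selected by experiment.

For independent samples, Sbert et al. [3, 5] optimized the counts with and without sampling costs. Owen and Zhou [6] and He and Owen [7] added control variates, and Kondapaneni et al. [8] found the optimal signed weights. For stratified samples, Subr et al. [9] and Singh et al. [10] analyzed the error and convergence rate of given estimators. Grittmann et al. [11] showed that the usual heuristics ignore stratification and corrected them with variance estimates. Ho, Owen and Pan [12] optimized the counts for a mixture under a power-law model of the variance, and showed that equal counts are minimax in that model. Carpentier and Munos [13] optimized the density of strata for a single technique. We know of no earlier result that compares a weighting heuristic with the best possible weights under stratification.

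We give such a comparison, with the exact constant and with an additive term that really is of lower order for discontinuous integrands. The method draws on three known ideas:

- Variance can be expressed through the power spectrum of the sampling pattern [14, 15].
- The variance of jittered sampling is a nonlocal energy of the kind studied in [16, 17].
- Such energies can be localized with a quadratic partition of unity, as is done for Schrödinger operators [18].

Together they reduce the choice of weights to a finite-dimensional problem at each position and frequency.

Section 2 describes the model and its variance. Section 3 determines the optimal variance, and Section 4 gives the bound that replaces Veach's. Section 5 identifies a near-optimal heuristic. Section 6 treats counts and costs, Section 7 gives exact results for integrands with an edge, and Section 8 concludes. The longer proofs are in Appendices A to C.

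## 2 Variance analysis of stratified MIS

Table 1 collects the notation. Throughout, $h=N^{-1/d}$ and $\gamma=1+2/d$. We write $\|\cdot\|$ for the $L^2$ norm and $\hat\varphi$ for the unitary Fourier transform.

**Table 1** Notation

| Symbol | Meaning |
|---|---|
| $F$ | General stratified MIS estimator |
| $F_w$ | Estimator using the heuristic $w$ |
| $V^*(f)$ | Infimum of $V[F]$ for given counts |
| $P_i=\alpha_ip_i$ | Density of samples of technique $i$, divided by $N$ |
| $s_i,\ s_*$ | Local spectrum of technique $i$, and optimal combined spectrum |
| $\kappa$ | Distortion of the strata |

### 2.1 General stratified estimator

Let $D\subset\mathbb R^d$ be the closure of a bounded open set. We estimate $\mu=\int f$ for $f\in L^2(D)$, extended by zero outside $D$.

Technique $i$ is given by a $C^3$ diffeomorphism $G_i$ from an open set $\Omega_i$ onto an open set $U_i\subset\mathbb R^d$ of volume one, its primary sample space. Its density is $p_i=|\det DG_i|$. We assume that every $\Omega_i$ contains a fixed compact neighborhood $D'$ of $D$.

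To sample, we tile $\mathbb R^d$ with cubes of volume $1/N_i$, rotate the tiling by $O$, and shift it uniformly at random. We draw one uniform point in each cube and apply $G_i^{-1}$ to the points that fall in $U_i$. This gives samples $X_{ij}$, whose expected number is $N_i$.

The rotation $O$ is either the identity or uniformly distributed. In the second case we call the grids *isotropic*; for $d=1$ the two cases coincide. Results hold for both choices unless stated otherwise. The techniques are independent, and $N_i=\alpha_iN$ with fixed $\alpha_i>0$.

A general estimator is

$$F=\sum_{i=1}^n\frac1{N_i}\sum_j\frac{f_i(X_{ij})}{p_i(X_{ij})},\qquad \sum_{i=1}^nf_i=f,\quad f_i\in L^2(D'). \tag{1}$$

The functions $f_i$ may depend on $f$ and $N$ in any way, but not on the random grids or samples. This covers $f_i=w_if$ for signed and unbounded weights, as well as control variates. We write $V^*(f)$ for the infimum of $V[F]$.

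A *heuristic* is a vector $w$ of Lipschitz functions on $D$, with $\sum_iw_i=1$, that does not change with $N$. We extend its components to bounded Lipschitz functions on $\mathbb R^d$. The estimator $F_w$ uses $f_i=w_if$. The power heuristic with exponent $\beta$ is

$$w_i=\frac{P_i^\beta}{\sum_jP_j^\beta},\qquad P_i=\alpha_ip_i, \tag{2}$$

and $\beta=1$ gives the balance heuristic.

### 2.2 Variance of one technique

Let $V_i(\varphi)$ be the variance of technique $i$ applied to a function $\varphi$, so that $V[F]=\sum_iV_i(f_i)$. Put $\tilde g=(\varphi/p_i)\circ G_i^{-1}$ on $U_i$ and $\tilde g=0$ elsewhere.

Given the grid, the estimate is unbiased, and a cube $A$ contributes $\frac12\int_A\int_A(\tilde g(u)-\tilde g(u'))^2\,du\,du'$ to its variance. Averaging over the grid gives

$$V_i(\varphi)=\frac12\iint k\big(N_i^{1/d}(u-u')\big)\,\big(\tilde g(u)-\tilde g(u')\big)^2\,du\,du'. \tag{3}$$

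Here $k(z)=E\prod_{l=1}^d(1-|(O^Tz)_l|)_+$ is the probability that $0$ and $z$ lie in the same cube of a unit grid. It is Lipschitz, has compact support and integral one, and is non-increasing along rays. With $\operatorname{sinc}y=(\sin y)/y$, the spectrum of the pattern is

$$S(\zeta)=\int k(z)(1-\cos\zeta\cdot z)\,dz=1-E\prod_{l=1}^d\operatorname{sinc}^2\frac{(O^T\zeta)_l}2 .$$

**Lemma 1** *Let $Y=|\zeta|^2/12$ and $t\ge1$. Then*

$$\tfrac12\min(1,Y)\le\frac Y{1+Y}\le S(\zeta)\le\min(1,Y), \tag{4}$$

$$t^{-d}S(\zeta)\le S(t\zeta)\le t^2S(\zeta). \tag{5}$$

The proof is in Appendix A.

### 2.3 Local spectra

Near $x$, a stratum of technique $i$ is approximately the image of a unit cube under $hB_i(x)$, where $B_i=\alpha_i^{-1/d}(DG_i)^{-1}$. For $\zeta\ne0$ define

$$s_i(x,\zeta)=\int k(B_i(x)^{-1}z)(1-\cos\zeta\cdot z)\,dz=\frac{S(B_i(x)^T\zeta)}{P_i(x)},\qquad \frac1{s_*}=\sum_i\frac1{s_i}. \tag{6}$$

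By Eq. 4, all these functions are comparable to $\min(1,|\zeta|^2)$, uniformly for $x$ in compact subsets of $\bigcap_i\Omega_i$. By the Cauchy–Schwarz inequality,

$$\sum_is_i|y_i|^2\ge s_*\Big|\sum_iy_i\Big|^2, \tag{7}$$

with equality when $y_i\propto1/s_i$.

The *distortion* is the least $\kappa\ge1$ such that the singular values of every $p_i^{-1/d}DG_i$ lie in $[1/\kappa,\kappa]$ on $D$. Thus

$$\kappa^{-1}P_i^{-1/d}|\zeta|\le|B_i^T\zeta|\le\kappa P_i^{-1/d}|\zeta|.$$

We call the strata *round* if $\kappa=1$ and the grids are isotropic. In one dimension they are always round.

## 3 The optimal variance

A *localization of mesh $\delta$* is a finite family of smooth functions $\chi_m$ whose supports meet $D'$ and have diameter at most $\delta$, such that $\sum_m\chi_m^2\le1$ everywhere and $\sum_m\chi_m^2=1$ on $D'$. We choose points $x_m\in\operatorname{supp}\chi_m$, taking $x_m\in D$ whenever the support meets $D$.

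**Lemma 2** *Fix $i$, a bounded Lipschitz function $w$, and $\varepsilon\in(0,1)$. For every localization of sufficiently small mesh there are $R$, $C$ and $N_0$ such that the following hold for $N\ge N_0$.*

*(a) For every $\varphi\in L^2(D')$,*

$$NV_i(\varphi)\ge(1-\varepsilon)\sum_m\int_{|\xi|\ge R}s_i(x_m,h\xi)\,|\widehat{\chi_m\varphi}(\xi)|^2\,d\xi .$$

*(b) For all real $\psi_m\in L^2(\mathbb R^d)$,*

$$NV_i\Big(w\sum_m\chi_m\psi_m\Big)\le\sum_m\int\big(w(x_m)^2+\varepsilon\big)s_i(x_m,h\xi)\,|\hat\psi_m(\xi)|^2\,d\xi+Ch^2\sum_m\|\psi_m\|^2 .$$

The proof is in Appendix B. Part (a) has no error term in $\|\varphi\|$. This is what lets us compare with signed weights, whose pieces $f_i$ can be much larger than $f$.

Define

$$Q(f)=\sum_m\int s_*(x_m,h\xi)\,|\widehat{\chi_mf}(\xi)|^2\,d\xi .$$

**Theorem 1** *Let $\varepsilon\in(0,1)$. For every localization of sufficiently small mesh there are $C$ and $N_0$ such that, for $N\ge N_0$ and all $f\in L^2(D)$,*

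$$(1-\varepsilon)Q(f)-Ch^2\|f\|^2\le NV^*(f)\le(1+\varepsilon)Q(f)+Ch^2\|f\|^2. \tag{8}$$

*Proof* Let $f=\sum_if_i$. Add Lemma 2(a) over $i$, with a common $R$, and apply Eq. 7 to $y_i=\widehat{\chi_mf_i}(\xi)$. This gives

$$NV[F]\ge(1-\varepsilon)\sum_m\int_{|\xi|\ge R}s_*(x_m,h\xi)\,|\widehat{\chi_mf}|^2\,d\xi .$$

For $|\xi|<R$ we have $s_*(x_m,h\xi)\le Ch^2$. Since $\sum_m\|\chi_mf\|^2=\|f\|^2$, the lower bound follows.

For the upper bound, define $\psi_{im}$ and $f_i$ by

$$\hat\psi_{im}(\xi)=\frac{s_*(x_m,h\xi)}{s_i(x_m,h\xi)}\,\widehat{\chi_mf}(\xi),\qquad f_i=\sum_m\chi_m\psi_{im}.$$

The multipliers are even, lie in $[0,1]$ and add up to one. Hence the $f_i$ are real and add up to $f$. They are supported within distance $\delta$ of $D$, and so in $D'$ if the mesh is small. Now apply Lemma 2(b) with $w=1$ and use $\sum_is_i(s_*/s_i)^2=s_*$. □

For independent samples the spectrum is flat, which corresponds to $s_i=1/P_i$. The ratios $s_*/s_i$ are then the balance heuristic, and $Q(f)$ approximates its second moment $\int f^2/\sum_iP_i$. Under stratification, the optimal estimator applies the same principle separately at each position and frequency.

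## 4 A bound with a negligible additive term

We compare a heuristic with estimators that may use other counts $\alpha_i'N$. The $\alpha_i'\ge0$ are fixed and not all zero, and techniques with $\alpha_i'=0$ are omitted. Let $s_i'$ and $s_*'$ be the corresponding spectra, and define

$$\lambda(w,\alpha')=\sup_{x\in D,\ \zeta\ne0}\frac{\sum_iw_i(x)^2s_i(x,\zeta)}{s_*'(x,\zeta)},\qquad \rho(w)=\lambda(w,\alpha). \tag{9}$$

These numbers are finite and do not involve the integrand.

**Theorem 2** *For every heuristic $w$, every $\alpha'$ and every $\varepsilon>0$ there are $C$ and $N_0$ with the following property. For $N\ge N_0$, every $f\in L^2(D)$ and every estimator $F$ of the form of Eq. 1 with counts $\alpha_i'N$,*

$$V[F_w]\le\big(\lambda(w,\alpha')+\varepsilon\big)V[F]+\frac{C\,\|f\|^2}{N^{1+2/d}}. \tag{10}$$

*The constant is exact. If $0\le\lambda_0<\lambda(w,\alpha')$, there are a continuous $f\ge0$ and a non-negative heuristic $v$, used with counts $\alpha_i'N$, such that*

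$$\limsup_{N\to\infty}N^{1+2/d}\big(V[F_w]-\lambda_0V[F_v]\big)=\infty .$$

*Proof* Apply Lemma 2(b) to each $w_i$, with tolerance $\varepsilon_1$ and $\psi_m=\chi_mf$. Only indices with $x_m\in D$ contribute. Moreover, $\sum_is_i\le C_0s_*'$ on $D$, where $C_0$ depends only on the techniques and the proportions. Therefore

$$NV[F_w]\le\big(\lambda(w,\alpha')+C_0\varepsilon_1\big)Q'(f)+Ch^2\|f\|^2,$$

where $Q'$ is $Q$ for the proportions $\alpha'$. Theorem 1, with the same sufficiently fine localization, gives

$$(1-\varepsilon_1)Q'(f)\le NV[F]+Ch^2\|f\|^2.$$

Taking $\varepsilon_1$ small proves Eq. 10. Exactness is proved in Appendix B.3. □

**Corollary 1** *If $f\in L^2(D)$ and $f\notin H^1(\mathbb R^d)$, then $N^{1+2/d}V^*(f)\to\infty$, and*

$$\limsup_{N\to\infty}\frac{V[F_w]}{V^*(f)}\le\rho(w).$$

*Proof* Equations 18 and 20 of Appendix B, and the triangle inequality applied to $f=\sum_if_i$, give

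$$N^{1+2/d}V^*(f)\ge c\int\min(h^{-2},|\xi|^2)\,|\hat f|^2\,d\xi$$

with $c>0$. The right side tends to infinity by monotone convergence. Now divide Eq. 10 by $V^*(f)$. □

### 4.1 Discussion

The objection raised in [3] against Veach's additive term does not apply to Eq. 10 when the integrand has a jump, since such an integrand is not in $H^1$. The comparison is then purely multiplicative in the limit. For integrands in $H^1$, Eq. 10 remains true, but its additive term has the order of the variance.

From now on we call $\rho(w)$ and $\lambda(w,\alpha')$ the *loss* of $w$. By Theorem 2, upper and lower bounds on the loss are both statements about actual variances.

## 5 A provably near-optimal heuristic

Suppose that $\kappa=1$. By Eq. 4, $s_i$ tends to $1/P_i$ at high frequency and behaves like $|\zeta|^2/(12P_i^\gamma)$ at low frequency. High frequencies thus call for the exponent 1, and low frequencies for the exponent $\gamma$. The midpoint turns out to be the right choice.

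**Theorem 3** *Let $n\ge2$.*

*(a) For all techniques and proportions, the power heuristic with $\beta=1+1/d$ satisfies*

$$\rho(w)\le2\kappa^4\,n^{1/(d+1)}.$$

*(b) There are $n$ techniques with $\kappa=1$ and equal counts for which every heuristic has $\rho(w)\ge\frac14(n-1)^{1/(d+1)}$.*

*(c) For every $\beta>0$ there are $n$ techniques with $\kappa=1$ and equal counts for which the power heuristic has*

$$\rho(w)\ge\tfrac14(n-1)^{\max(\gamma/\beta-1,\ 1-1/\beta)}.$$

*This power of $n-1$ exceeds $1/(d+1)$ unless $\beta=1+1/d$.*

*(d) If $d\ge2$, then for every $\kappa\ge1$ there are two techniques of distortion $\kappa$ for which every heuristic has $\rho(w)\ge\kappa^4/4$.*

*Proof* (a) Fix $x$ and $\zeta$. Write $a_i=P_i^{1/d}$, $S_i=S(B_i^T\zeta)$ and $Z=\sum_iP_i^\beta$. Since $w_i=a_iP_i/Z$,

$$\Big(\sum_iw_i^2s_i\Big)\Big(\sum_j\frac1{s_j}\Big)=\sum_{i,j}w_iw_j\,u_{ij},\qquad u_{ij}=\frac{a_iS_i}{a_jS_j}.$$

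Equation 4 gives $S_i/S_j\le2\max(1,\kappa^4a_j^2/a_i^2)$. With $L=2\kappa^4$ and $t=\max(a_i/a_j,a_j/a_i)$, both $u_{ij}$ and $u_{ji}=1/u_{ij}$ are therefore at most $Lt$. Hence

$$u_{ij}+u_{ji}\le Lt+\frac1{Lt}\le L\Big(\frac{a_i}{a_j}+\frac{a_j}{a_i}\Big).$$

After symmetrizing, the double sum is at most $L$ times

$$\Big(\sum_iw_ia_i\Big)\Big(\sum_j\frac{w_j}{a_j}\Big)=\frac{\sum_iP_i^\gamma\,\sum_jP_j}{Z^2}\le n^{1/(d+1)}. \tag{11}$$

The last step uses $\sum_iP_i^\gamma\le Z\max_ia_i\le Z^{1+1/(d+1)}$ and Hölder's inequality $\sum_jP_j\le n^{1/(d+1)}Z^{d/(d+1)}$.

(b), (c) Let $q=n-1$. Let technique 1 be uniform on a unit cube, and let the others be uniform on a concentric cube of volume $1/\theta$. Take all $G_i$ to be scalings. At a point of $D$, put $t=1-w_1$, so that $\sum_{i\ge2}w_i^2\ge t^2/q$. Letting $|\zeta|\to\infty$ and $\zeta\to0$ in Eq. 9 gives

$$\rho(w)\ge\max\Big\{(1-t)^2q\theta,\ \frac{t^2}{q\theta^\gamma}\Big\}. \tag{12}$$

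For (b), take $\theta=q^{-d/(d+1)}$. Then $q\theta=1/(q\theta^\gamma)=q^{1/(d+1)}$, and one of $t$ and $1-t$ is at least $1/2$.

For (c), take $\theta=q^{-1/\beta}$, which makes $t=1/2$. The function $\gamma/\beta-1$ decreases, the function $1-1/\beta$ increases, and both equal $1/(d+1)$ at $\beta=1+1/d$.

(d) Take equal counts and the linear maps $G_1=\operatorname{diag}(\kappa,1/\kappa,1,\dots,1)$ and $G_2=\operatorname{diag}(1/\kappa,\kappa,1,\dots,1)$. Letting $\zeta\to0$ along the first two axes gives $\rho(w)\ge\kappa^4\max(w_1^2,w_2^2)$. □

### 5.1 Discussion

In the plane, for bounded distortion, the exponent $3/2$ has worst-case loss of order $n^{1/3}$. The exponent 2 can lose order $n^{1/2}$, and the balance heuristic can lose order $n$. In one dimension the balance heuristic has unbounded loss already for two techniques, as Eq. 12 shows with $t=\theta/(1+\theta)$ and $\theta\to0$.

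The lower bounds (b) and (d) also apply to heuristics that use the Jacobians of the sampling maps. So for $d\ge2$, no heuristic has a loss bounded in terms of $n$ alone.

## 6 The count of samples

Theorem 3 compares estimators with the same counts. We now let the competitor drop techniques or redistribute the samples. This singles out the exponent $\gamma$. We write $\mathbf e_j$ for the $j$-th coordinate vector.

**Theorem 4** *Suppose the strata are round and $w$ is the power heuristic with $\beta\ge1+2/d$. Then $\lambda(w,\alpha_j\mathbf e_j)\le1$ for every $j$. Thus, for every $\varepsilon>0$ and all large $N$,*

$$V[F_w]\le(1+\varepsilon)\min_jV_j(f)+CN^{-1-2/d}\|f\|^2\qquad\text{for all }f\in L^2(D).$$

*For every $0<\beta<1+2/d$ and $n\ge2$ there are techniques with round strata for which $\lambda(w,\alpha_1\mathbf e_1)>1$.*

*Proof* Fix $x$ and $\zeta$. For round strata, $s_i=\phi(P_i)$ with $\phi(P)=S(P^{-1/d}\zeta)/P$. For $P'\le P$, Lemma 1 gives

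$$\max\Big(1,\frac P{2P'}\Big)\le\frac{\phi(P')}{\phi(P)}\le\Big(\frac P{P'}\Big)^\gamma. \tag{13}$$

Let $\bar P=\max_iP_i$. Then $w_is_i\le(P_i/\bar P)^\beta\phi(P_i)\le\phi(\bar P)$. Multiplying by $w_i$ and adding, we obtain

$$\sum_iw_i^2s_i\le\phi(\bar P)=\min_js_j. \tag{14}$$

The variance bound now follows from Theorem 2.

For the converse, take uniform techniques on concentric cubes with $P_i=\theta P_1$ for $i\ge2$. As $\zeta\to0$,

$$\frac{\sum_iw_i^2s_i}{s_1}\to\frac{1+(n-1)\theta^{2\beta-\gamma}}{(1+(n-1)\theta^\beta)^2}. \tag{15}$$

If $\beta<\gamma$, then $2\beta-\gamma<\beta$, so this limit exceeds one for small $\theta$. □

As in [3], let a sample of technique $i$ cost $c_i>0$. Call proportions *feasible* if $\sum_ic_i\alpha_i\le1$. The *equal time* allocation is $\alpha_i=1/(nc_i)$. For equal costs it is the equal count of samples.

**Theorem 5** *Let $n\ge2$.*

*(a) With equal time, every heuristic satisfies $\lambda(w,\alpha')\le n^{1+2/d}\rho(w)$ for all feasible $\alpha'$.*

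*(b) With equal time and round strata, the power heuristic with $\beta\ge1+2/d$ satisfies*

$$\lambda(w,\alpha')\le\max(n^{1+2/d},2n)$$

*for all feasible $\alpha'$. For $d\le2$ the right side is $n^{1+2/d}$.*

*(c) For every $\eta>0$ there are $n$ techniques with $\kappa=1$ such that every feasible $\alpha$ and every heuristic have $\lambda(w,\alpha')\ge(1-\eta)n^{1+2/d}$ for some feasible $\alpha'$.*

*Proof* Put $\tau_i=c_i\alpha_i'$, so that $\sum_i\tau_i\le1$. With equal time, $\alpha_i'=n\tau_i\alpha_i$.

(a) By Eq. 5, increasing $\alpha_i$ does not increase $s_i$, and multiplying $\alpha_i$ by $n$ divides $s_i$ by at most $n^\gamma$. Since $\alpha_i'\le n\alpha_i$, we get $1/s_i'\le n^\gamma/s_i$.

(b) By Eq. 14 and the monotonicity of $\phi$, the ratio in Eq. 9 is at most

$$\sum_{i:\ \tau_i>0}\frac{\phi(\bar P)}{\phi(n\tau_i\bar P)}.$$

By Eq. 13, a term is at most $(n\tau_i)^\gamma\le\tau_in^\gamma$ if $n\tau_i\ge1$, and at most $2n\tau_i$ otherwise. Adding the terms proves the claim.

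(c) Let every $\Omega_i$ be the same union of $n$ separated unit cubes, and let $D$ meet each cube. Take $p_i=1-(n-1)\theta$ on cube $i$ and $p_i=\theta$ on the others, with $G_i$ a similarity on each cube.

Some $j$ has $c_j\alpha_j\le1/n$. Take $\alpha'=\mathbf e_j/c_j$, a point $x$ in cube $j$, and $\zeta\to0$. Since $\sum_iw_i^2s_i\ge s_*$ and $\alpha_i\le1/c_i$,

$$\lambda(w,\alpha')\ge\frac{(p_j/c_j)^\gamma}{(p_j/(nc_j))^\gamma+\sum_{i\ne j}(\theta/c_i)^\gamma}.$$

The right side tends to $n^\gamma$ as $\theta\to0$, independently of $\alpha$ and $w$. □

### 6.1 Discussion

For round strata in the plane, equal time with the exponent 2 is therefore exactly minimax among all choices of heuristic and proportions. Its worst-case loss is $n^2$, in place of the factor $n$ in Veach's Theorem 9.5.

No smaller exponent has this property. With equal time, the example of Eq. 15 and $\alpha'=n\alpha_1\mathbf e_1$ give a loss of at least $n^\gamma$ times the limit in that equation. For the balance heuristic in the plane, this lower bound tends to $n^3$ as $\theta\to0$.

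## 7 Results for integrands with an edge

### 7.1 Exact leading terms

Let $E$ be a bounded open set with $C^2$ boundary $\Gamma$, unit normal $\nu$ and surface measure $d\sigma$. Let $f=f^\circ+J\,1_E$, where $f^\circ$ and $J$ are Lipschitz functions on $\mathbb R^d$ supported in $D$. This models an integrand with an occluder. On $\Gamma\cap D$ define

$$e_i(x)=\frac1{2\pi}\int_{\mathbb R}\frac{s_i(x,\tau\nu(x))}{\tau^2}\,d\tau,\qquad e_*(x)=\frac1{2\pi}\int_{\mathbb R}\frac{s_*(x,\tau\nu(x))}{\tau^2}\,d\tau .$$

**Theorem 6** *For every such $f$ and every heuristic $w$,*

$$N^{1+1/d}\,V[F_w]\to\int_\Gamma J^2\sum_iw_i^2e_i\,d\sigma,\qquad N^{1+1/d}\,V^*(f)\to\int_\Gamma J^2e_*\,d\sigma. \tag{16}$$

The proof is in Appendix C.

**Corollary 2** *Suppose $J$ does not vanish identically on $\Gamma$.*

*(a) The first limit in Eq. 16 is minimized by taking $w_i\propto1/e_i$ on $\Gamma\cap D$. For isotropic grids this is $w_i\propto P_i/|B_i^T\nu|$. For round strata it is the power heuristic with $\beta=1+1/d$, whatever the edge.*

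*(b) If $\kappa=1$, this power heuristic satisfies $\lim V[F_w]/V^*(f)\le\frac4\pi\,n^{1/(2d+2)}$.*

*Proof* (a) Use Eq. 7 with $e_i$ in place of $s_i$. The minimizing weights are Lipschitz on $\Gamma\cap D$ and so extend to a heuristic. When $S$ is radial, rescaling $\tau$ shows that $e_i$ is a fixed multiple of $|B_i^T\nu|/P_i$.

(b) Let $\beta=1+1/d$. The upper bound in Eq. 4 gives $e_i\le2P_i^{-\beta}/(\pi\sqrt{12})$, and therefore

$$\sum_iw_i^2e_i\le\frac2{\pi\sqrt{12}\,\sum_iP_i^\beta}.$$

The bound $S\ge Y/(1+Y)$ gives $s_*/\tau^2\ge1/(\tau^2\sum_iP_i+12\sum_iP_i^\gamma)$, and therefore

$$e_*\ge\frac1{2\sqrt{12\sum_iP_i\sum_jP_j^\gamma}}.$$

Divide the two bounds and apply Eq. 11. □

Theorem 6 also gives a stratified version of the two-step construction in Section 4 of [3]. For fixed weights, the leading variance is $\sum_iA_iN_i^{-1-1/d}$, with $A_i$ independent of the counts. If all $A_i>0$, the best counts at a given cost are

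$$N_i\propto(A_i/c_i)^{d/(2d+1)},$$

which is the power-law allocation of [12]. Recomputing the weights by Corollary 2(a) cannot increase the leading variance. Neither step incurs an additive term of that order.

### 7.2 2D analytical examples

Take isotropic grids in the plane, with $\kappa=1$ and constant densities satisfying $P_i=\theta P_1$ for $i\ge2$. Put $q=n-1$. By Eq. 16, the limiting variance of the power heuristic, divided by that of the best heuristic, is

$$\frac{(1+q\theta^{2\beta-3/2})(1+q\theta^{3/2})}{(1+q\theta^\beta)^2}.$$

For the two techniques of Theorem 3(d), with an edge perpendicular to the first axis, every power heuristic gives the ratio $(\kappa+1/\kappa)^2/4$. Table 2 evaluates these formulas. The last row shows that the shape of the strata can matter more than the exponent.

**Table 2** Limiting variance relative to the best heuristic for an edge (exact formulas, rounded)

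| Techniques | $\beta=1$ | $\beta=3/2$ | $\beta=2$ |
|---|---|---|---|
| $n=2,\ \theta=1/16$ | 1.12 | 1 | 1.01 |
| $n=17,\ \theta=1/16$ | 1.56 | 1 | 1.12 |
| $n=17,\ \theta=1/100$ | 1.96 | 1 | 1.01 |
| $n=2$, equal densities, $\kappa=4$ | 4.52 | 4.52 | 4.52 |

## 8 Conclusions

For jittered sampling on randomly shifted grids, we have determined the optimal MIS variance and the exact worst-case loss of any heuristic, up to a term that is negligible for integrands with a jump. The exponent $1+1/d$ has the optimal order of loss for given counts and bounded distortion. For round strata, $1+2/d$ is the smallest exponent that is never worse than a single technique. With equal time it is then exactly minimax in one and two dimensions.

The constants $C$ and $N_0$ depend on the techniques, proportions, weights and tolerance, and we have not computed them. The results do not cover techniques that sample only part of the support, weights that depend on the realized samples, or scrambled nets.

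## Appendix A: Proof of Lemma 1

We first note that

$$1-y^2/3\le\operatorname{sinc}^2y\le\frac1{1+y^2/3}.$$

The left inequality follows from the Taylor bound for $\cos2y$. The right one says that $\sin^{-2}y\ge y^{-2}+1/3$. This is clear for $|y|\ge\pi$. For $|y|<\pi$ it follows from $\sin^{-2}y=\sum_{j\in\mathbb Z}(y-j\pi)^{-2}$ by pairing the terms $\pm j$ and using convexity.

Put $y_l=(O^T\zeta)_l/2$, so that $\sum_ly_l^2/3=Y$. Then $1-Y\le\prod_l\operatorname{sinc}^2y_l\le1/(1+Y)$, which proves Eq. 4.

Since $k$ is non-increasing along rays,

$$t^dS(t\zeta)=\int k(z/t)(1-\cos\zeta\cdot z)\,dz\ge S(\zeta).$$

For the other half of Eq. 5, let $b(y)=1-\operatorname{sinc}^2y$. For $y>0$, the derivative of $b(y)/y^2$ has the sign of $-r(2y)$, where $r(u)=u^2+u\sin u-4+4\cos u$. We have $r(0)=0$ and

$$r'(u)=(2+\cos u)\Big(u-\frac{3\sin u}{2+\cos u}\Big).$$

The last factor vanishes at zero and has derivative $(1-\cos u)^2/(2+\cos u)^2\ge0$. Thus $r\ge0$ on $[0,\infty)$, and $b(ty)\le\min(1,t^2b(y))$.

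The function $H(a)=1-\prod_l(1-a\,b(y_l))_+$ is concave for $a\ge0$, because a product of non-negative, non-increasing convex functions is convex. Since $H(0)=0$,

$$1-\prod_l\operatorname{sinc}^2(ty_l)\le H(t^2)\le t^2H(1).$$

Averaging over $O$ completes the proof. □

## Appendix B: Proofs for Sections 3 and 4

### B.1 Preliminary estimates

Fix a technique and drop its index. Fix a compact neighborhood $D''\subset\bigcap_i\Omega_i$ of $D'$, and take the mesh small enough that all $\chi_m$ are supported in $D''$. Throughout, $h$ is sufficiently small. Constants $C$ do not depend on the localization, while constants $C_\chi$ may. Neither depends on $h$, $R$, $\varphi$ or $\psi_m$.

Write $\Delta\varphi(x,z)=\varphi(x+hz)-\varphi(x)$. Let $\varphi\in L^2(D'')$ and $g=\varphi/p$. In Eq. 3, only pairs within distance $O(h)$ of each other and of $G(D'')$ contribute. Substituting $u=G(x)$ and $u'=G(x+hz)$ gives

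$$NV(\varphi)=\frac12\int_{|z|\le r}\int K_h(x,z)\,(\Delta g)^2\,dx\,dz, \tag{17}$$

where $r$ is a sufficiently large fixed radius and

$$K_h(x,z)=p(x)\,p(x+hz)\,k\Big(\alpha^{1/d}\,\frac{G(x+hz)-G(x)}h\Big).$$

As $h\to0$, the kernel $K_h$ tends to $p(x)^2k(B(x)^{-1}z)$, uniformly for $x$ near $D''$ and $|z|\le r$. We take $r$ large enough that this limit vanishes for $|z|>r$.

Define the seminorm $[\varphi]$ by

$$[\varphi]^2=\int_{|z|\le r}\int(\Delta\varphi)^2\,dx\,dz\asymp\int\min(1,h^2|\xi|^2)\,|\hat\varphi|^2\,d\xi. \tag{18}$$

The equivalence is Plancherel's theorem, and it holds for any fixed radius. We have

$$[a\varphi]\le\|a\|_\infty[\varphi]+Ch\operatorname{Lip}(a)\|\varphi\|,\qquad h\|\varphi\|\le C[\varphi]\quad\text{for }\varphi\in L^2(D''). \tag{19}$$

The first inequality is the product rule for differences. For the second, $\|\hat\varphi\|_\infty\le C\|\varphi\|$ because the support is bounded. So a sufficiently small fixed ball contains at most half of $\int|\hat\varphi|^2$, and Eq. 18 applies outside that ball.

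The kernel $K_h$ is bounded above, and is bounded below by a positive constant for $z$ in a small fixed ball. Equations 17 to 19 therefore give

$$NV(\varphi)\asymp[\varphi/p]^2\asymp[\varphi]^2\qquad\text{for }\varphi\in L^2(D''). \tag{20}$$

### B.2 Proof of Lemma 2

Let $k_m(z)=k(B(x_m)^{-1}z)$, and let $\|\cdot\|_m$ be the norm of $L^2(\frac12k_m(z)\,dx\,dz)$. By Plancherel's theorem and Eq. 6,

$$\|\Delta\psi\|_m^2=\int s(x_m,h\xi)\,|\hat\psi|^2\,d\xi .$$

Below, $\eta$ denotes a quantity that tends to zero with $\delta$ and $h$, uniformly over localizations.

(a) Let $g=\varphi/p$ and $a_m=\chi_mp$, a compactly supported $C^2$ function. Then

$$\Delta(\chi_m\varphi)=a_m(x)\,\Delta g+\Delta a_m\cdot g(x+hz).$$

Let $\Lambda$ be the Fourier projection onto $|\xi|\ge R$ in the variable $x$. The sum in Lemma 2(a) equals $\sum_m\|\Lambda\Delta(\chi_m\varphi)\|_m^2$. We bound the contributions of the two terms separately.

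For the first term, discard $\Lambda$, which is a contraction. Wherever $\Delta g\ne0$ and $|z|\le r$, we have $\sum_ma_m(x)^2k_m(z)\le K_h(x,z)+\eta$. By Eqs. 17 and 20,

$$\sum_m\|a_m\Delta g\|_m^2\le NV(\varphi)+\eta[g]^2\le(1+C\eta)\,NV(\varphi).$$

For fixed $|z|\le r$, the second term is a translate of $bg$, where $b(x)=a_m(x)-a_m(x-hz)$. Since $a_m$ is $C^2$, we have $\|b\|_\infty+\operatorname{Lip}(b)\le C_\chi h$. Equation 19 gives $[bg]\le C_\chi h[g]$, and Eq. 18 then gives

$$\|\Lambda(bg)\|^2\le\frac{C\,[bg]^2}{\min(1,h^2R^2)}\le C_\chi(R^{-2}+h^2)\,[g]^2.$$

Integrate over $z$, add over the finitely many $m$, and use Eq. 20 and the triangle inequality. The result is

$$\Big(\sum_m\|\Lambda\Delta(\chi_m\varphi)\|_m^2\Big)^{1/2}\le\Big((1+C\eta)^{1/2}+C_\chi(R^{-1}+h)\Big)\big(NV(\varphi)\big)^{1/2}.$$

Choose first the mesh small, then $R$ large, and then $h$ small. This proves (a).

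(b) Now put $a_m=w\chi_m/p$ and $g=\sum_ma_m\psi_m$. Then

$$\Delta g=\sum_ma_m(x)\,\Delta\psi_m+\sum_m\Delta a_m\cdot\psi_m(x+hz).$$

In the norm defined by Eq. 17, the second sum has squared norm at most $C_\chi h^2\sum_m\|\psi_m\|^2$. For the first sum, the Cauchy–Schwarz inequality and $\sum_m\chi_m^2\le1$ give

$$\Big(\sum_ma_m\Delta\psi_m\Big)^2\le\frac{w(x)^2}{p(x)^2}\sum_{m:\ \chi_m(x)\ne0}(\Delta\psi_m)^2.$$

For these $m$ we have $w(x)^2K_h(x,z)/p(x)^2\le w(x_m)^2k_m(z)+\eta$. The squared norm of the first sum is therefore at most

$$\sum_m\Big(w(x_m)^2\|\Delta\psi_m\|_m^2+\eta[\psi_m]^2\Big)\le\sum_m\big(w(x_m)^2+C\eta\big)\|\Delta\psi_m\|_m^2,$$

by Eqs. 4 and 18. Combine the two bounds using $(y+y')^2\le(1+t)y^2+(1+1/t)y'^2$ with $t$ small. Since $w$ is bounded, (b) follows. □

### B.3 Exactness in Theorem 2

Let $b$ be Lipschitz and supported in $D$, and fix $\zeta\ne0$. With $\theta=\zeta\cdot x/h$,

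$$\Delta\Big(\frac bp\cos\theta\Big)=\frac{b(x)}{p(x)}\big(\cos(\theta+\zeta\cdot z)-\cos\theta\big)+O(h).$$

The square of the bracket has mean $1-\cos\zeta\cdot z$ over $\theta$. By Eq. 17 and the Riemann–Lebesgue lemma,

$$NV_i\big(b\cos(\zeta\cdot x/h)\big)\to\frac12\int b^2\,s_i(x,\zeta)\,dx. \tag{21}$$

Choose $\zeta$ and a closed ball in the interior of $D$ on which the ratio in Eq. 9 exceeds $\lambda_0$. This is possible by continuity. Let $a\ge0$ be a non-zero Lipschitz function supported in that ball. Let $v_i(x)=s_*'(x,\zeta)/s_i'(x,\zeta)$ if $\alpha_i'>0$, and $v_i=0$ otherwise. Put

$$f(x)=a(x)\Big(1+\sum_{j\ge1}t_j\cos(\zeta\cdot x/h_j)\Big),\qquad t_j=2^{-j^2}.$$

This function is continuous and non-negative. Choose the $h_j$ successively, with $h_j^{-d}$ an integer and $h_j\le t_j/(j(1+L_j))$. Here $L_j$ is the Lipschitz constant of the part of $f$ that precedes term $j$.

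The quantities $(NV[F_w])^{1/2}$ and $(NV[F_v])^{1/2}$ are seminorms of the integrand. By Eqs. 19 and 20, both are at most $C[\cdot]$. At $h=h_j$, the earlier terms of $f$ contribute $O(h_jL_j)=o(t_j)$ to each seminorm. The later terms contribute $O(\sum_{l>j}t_l)=o(t_j)$. Equation 21 now gives, along this sequence,

$$\frac{N\big(V[F_w]-\lambda_0V[F_v]\big)}{t_j^2}\to\frac12\int a^2\Big(\sum_iw_i^2s_i-\lambda_0s_*'\Big)\,dx>0.$$

Since $t_j^2/h_j^2\ge j^2$, the claim follows. □

## Appendix C: Proof of Theorem 6

Fix $z$. If $x$ is at signed distance $t=O(h)$ from $\Gamma$, then $x+hz$ is at signed distance $t+hz\cdot\nu+O(h^2)$. Hence the measures $h^{-1}|\Delta1_E|\,dx$ converge weakly to $|z\cdot\nu|\,d\sigma$, and their masses are bounded uniformly for $z$ in bounded sets.

For a bounded Lipschitz function $b$ we have $\Delta(bf)=bJ\,\Delta1_E+O(h)$, with both sides supported in a bounded set. Consequently, for continuous $\omega$,

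$$\frac1h\int\omega\,(\Delta(bf))^2\,dx\to\int_\Gamma\omega\,b^2J^2\,|z\cdot\nu|\,d\sigma. \tag{22}$$

Apply this in Eq. 17 with $b=w_i/p_i$ near $D$. Dominated convergence in $z$ gives

$$h^{-1}NV_i(w_if)\to\int_\Gamma J^2w_i^2\cdot\frac12\int k(B_i^{-1}z)\,|z\cdot\nu|\,dz\,d\sigma .$$

The last factor equals $e_i$, by Eq. 6 and the identity

$$\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos\tau y}{\tau^2}\,d\tau=\frac{|y|}2 .$$

This proves the first limit in Eq. 16.

For the second limit, fix a localization and an index $m$. Let $M_h$ be the image of the measure $h^{-1}|\widehat{\chi_mf}(\xi)|^2d\xi$ under $\xi\mapsto h\xi$. Let $M$ be the image of $\chi_m^2J^2\,d\sigma(x)\,d\tau/(2\pi\tau^2)$ under $(x,\tau)\mapsto\tau\nu(x)$. Both are symmetric Lévy measures. By Plancherel's theorem, Eq. 22 and the identity above, for every $z$,

$$\int(1-\cos z\cdot\zeta)\,dM_h\to\frac12\int_\Gamma\chi_m^2J^2\,|z\cdot\nu|\,d\sigma=\int(1-\cos z\cdot\zeta)\,dM .$$

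The symmetric infinitely divisible laws with Lévy measures $M_h$ and no Gaussian part therefore converge to the one with Lévy measure $M$ and no Gaussian part. By the convergence theorem for such laws [19, Theorem 8.7], this implies two facts:

- $\int\omega\,dM_h\to\int\omega\,dM$ for every bounded continuous $\omega$ that vanishes near zero.
- $\lim_{t\downarrow0}\limsup_{h\to0}\int_{|\zeta|\le t}|\zeta|^2\,dM_h=0$.

The function $s_*(x_m,\cdot)$ is continuous away from zero and is at most $C\min(1,|\zeta|^2)$. Its integrals against $M_h$ thus converge to its integral against $M$. Adding over $m$,

$$h^{-1}Q(f)\to\sum_m\int_\Gamma\chi_m^2J^2\,\frac1{2\pi}\int_{\mathbb R}\frac{s_*(x_m,\tau\nu(x))}{\tau^2}\,d\tau\,d\sigma(x).$$

As the mesh tends to zero, the right side tends to $\int_\Gamma J^2e_*\,d\sigma$ by dominated convergence. Divide Eq. 8 by $h$ and let $h\to0$. Then let the mesh and $\varepsilon$ tend to zero. This proves the second limit. □
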